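# Multipath matching pursuit keeps its sharp RIP guarantee with polynomially many paths for each fixed branching factor

Claude

*Autonomous unpublished manuscript*

**Abstract** The multipath matching pursuit (MMP) looks for the support of a $K$-sparse signal in a tree of depth $K$ with $L$ children per node. It is known to succeed under the sharp restricted isometry condition $\delta_{K+L}<\sqrt{L/(K+L)}$. That guarantee refers to the full tree, which can hold exponentially many candidates. We show that, for fixed $L\ge2$, polynomially many suffice under the same condition. In the noiseless case and for large $K$, pruning alone reduces the tree to $O(K^{D-1})$ paths, where $D$ depends only on $L$ and $D\sim\pi^{-2}L\ln^2L$ as $L\to\infty$. This value is asymptotically optimal for our pruning rule. If the re-ranking of the columns may be deferred, $\binom{K+L-1}{L-1}$ paths suffice for all $K$. The exponent $L-1$ is optimal among deterministic searches in which each path uses only its own rankings to choose among $L$ leading unselected columns. For both the original MMP and the deferred version, we also obtain a recovery bound on $\delta_s$ for every order $2\le s\le K+L$, which is sharp whenever $L\le K$. Under the condition of order $K+L$, both recover the support in $l_2$ bounded noise if the nonzero entries exceed an explicit level.

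**Keywords** compressed sensing, multipath matching pursuit, tree pruning, support recovery, restricted isometry property

## 1 Introduction

Compressed sensing aims to reconstruct a sparse vector from few linear measurements. Let $x\in\mathbb R^N$ be $K$-sparse, with support $T$ of size $K$, and let $y=\Phi x$, where $\Phi=[\phi_1,\dots,\phi_N]\in\mathbb R^{M\times N}$. Recovery guarantees are commonly expressed through the restricted isometry property (RIP) [1]. The restricted isometry constant (RIC) $\delta_s$ is the least number such that

$$(1-\delta_s)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta_s)\|z\|_2^2$$

for all $z$ with at most $s$ nonzero entries.

The orthogonal matching pursuit (OMP) [2] builds one candidate for $T$, adding at each iteration the column most correlated with the residual. Its sharp condition for success in $K$ iterations is $\delta_{K+1}<1/\sqrt{K+1}$ [3, 4]. Tree searches [5–7] guard against a wrong selection by keeping several candidates. In the multipath matching pursuit (MMP) of Kwon, Wang and Shim [7], each candidate has $L$ children, so there are up to $L^K$ paths. Practical implementations therefore explore only part of the tree.

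Kwon et al. [7] proved that the MMP succeeds if $\delta_{K+L}<\sqrt L/(\sqrt K+2\sqrt L)$. Zhao, Bai and Tao [8] relaxed this to $\delta_{K+L}<\sqrt L/(\sqrt K+\sqrt L)$ and named pruned trees as a subject for further work. Li, Wang and Yuan [9] obtained the condition

$$\delta_{K+L}<\theta:=\sqrt{\frac{L}{K+L}}\tag{1}$$

and showed that its constant cannot be increased. These results concern the full tree and the single order $K+L$. We strengthen them as follows.

- **Pruning.** For fixed $L$ and large $K$, condition (1) places $T$ in an explicit subtree of the MMP tree of polynomial size (Theorem 4). The budget of our pruning rule is asymptotically optimal as $L\to\infty$ (Theorem 5).
- **Deferred ranking.** If a ranking may be reused in later iterations, then $\binom{K+L-1}{L-1}$ paths suffice under (1) (Theorem 1). For $L=2$ this means $K+1$ paths in place of $2^K$. The exponent $L-1$ is optimal for the ranking-based searches defined in Section 3 (Theorem 3).
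- **A larger RIC for the same number of paths.** For $2\le L\le K/3$, a wider deferred search with at most $L^K$ paths succeeds if $\delta_{K+L}<(K+L)/(3K-L)$ (Corollary 1). This bound exceeds $1/3$, whereas (1) tends to zero for fixed $L$.
- **All orders.** For the unmodified MMP as well as the deferred search, we give a sufficient bound on $\delta_s$ for each $2\le s\le K+L$. It contains (1) and is sharp for $L\le K$ (Theorems 1 and 2).

These are statements about greedy tree searches of depth $K$. We do not claim an advantage over $l_1$ minimization, which runs in polynomial time and has RIC bounds at least as large [10, 11].

Section 2 describes the algorithms and collects the RIP estimates. Section 3 treats the noiseless case and then noisy measurements. Section 4 concludes the paper.

## 2 The MMP algorithm, two reduced versions and some properties of RIP

### 2.1 Description of the algorithms

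Throughout, $L\ge2$ and $N\ge K+L$. We write $\|\cdot\|$ for the Euclidean norm and $*$ for the transpose. For an index set $S$, $\Phi_S$ is the corresponding submatrix, $P_S$ is the orthogonal projection onto its range, $P_S^\perp=I-P_S$, and $r_S=P_S^\perp y$. Indices in $T$ are called *correct* and all others *wrong*.

The *ranking* of $S$ is the list of indices $j\notin S$ in decreasing order of $|\phi_j^*r_S|$, with ties resolved in favor of the smaller index. A *path* is a sequence of selected indices, and its *candidate* is the set of these indices. All three algorithms below start from the empty set and run for $K$ iterations. They return a final candidate with least residual norm, together with the least squares estimate on it.

**The MMP** [7] gives a candidate $S$ the children $S\cup\{\pi_j\}$, $1\le j\le L$, where $\pi_1,\pi_2,\dots$ is the ranking of $S$. Equal candidates are merged.

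**The pruned MMP (PMMP)** has an integer budget $D\ge1$. Each path carries the set $B$ of indices that it has passed over, initially empty. The MMP child $S\cup\{\pi_j\}$ receives the set $B'=B\cup\{\pi_1,\dots,\pi_{j-1}\}$. It is kept if and only if $\pi_j\notin B$ and $|B'|<D$. Paths are not merged. Every PMMP path is thus a path of the original tree.

**The deferred MMP (DMMP)** is given in Algorithm 1. A path reads a ranking $Q$ from the top, taking or skipping each entry, and may skip at most $L-1$ entries in total. It computes a new ranking only when the numbers $t$ and $w$ of entries taken and skipped in the current one satisfy $Kw<Lt$. The path that never skips is the OMP.

**Algorithm 1** DMMP

```
Input: y, Φ, K, L
Start with one path (S, Q, t, w, p) = (∅, ranking of ∅, 0, 0, 0)
for k = 1 to K do
    replace each path (S, Q, t, w, p) by its children j = 1, ..., L − p:
        S' = S ∪ {j-th entry of Q}
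        Q' = Q with its first j entries deleted
        t' = t + 1,  w' = w + j − 1,  p' = p + j − 1
        if K·w' < L·t' then  Q' = ranking of S',  t' = 0,  w' = 0
end for
Output: a final S minimizing ‖r_S‖ and the least squares estimate on S
```

Limiting the departures from a greedy choice is the idea of limited discrepancy search [12], and taking several indices from one ranking is familiar from stagewise pursuits [13]. Our task is to find budgets that preserve (1).

**Remark 1.** Merging does not prevent exponential growth of the MMP, even for arbitrarily small RICs. Take orthonormal vectors $e_i$ and $e_{i,n}$, $1\le i,n\le K$. Let group $i$ consist of the correct column $e_i$ and the wrong columns $e_{i,n}+\alpha e_i$, where $0<\alpha<1/\sqrt K$, and put $x_i=(\alpha/2)^i$. All RICs tend to zero with $\alpha$.

Once $e_i$ is selected, all correlations in group $i$ vanish. If only $n$ wrong columns of that group have been selected, then $e_i$ has correlation $c_i=x_i/(1+n\alpha^2)$, and the remaining wrong columns have correlation $\alpha c_i>\alpha x_i/2$. So the first two children add, respectively, the next correct column and a wrong column of its group. The $2^K$ paths formed by these choices give distinct candidates.

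### 2.2 Properties of RIP

**Lemma 1** ([16]). If $z$ and $u$ have disjoint supports of total size at most $s$, then $|\langle\Phi z,\Phi u\rangle|\le\delta_s\|z\|\|u\|$.

**Lemma 2** ([17]). If $S$ and $J$ are disjoint, $|S\cup J|\le s$ and $\delta_s<1$, then $(1-\delta_s)\|z\|^2\le\|P_S^\perp\Phi_Jz\|^2\le(1+\delta_s)\|z\|^2$ for all $z$.

For a given order $s\ge2$, put

$$H=I-\frac{\Phi^*\Phi}{1+\delta_s},\qquad g=\frac{2\delta_s}{1+\delta_s}.$$

The RIP says that $0\le z^*Hz\le g\|z\|^2$ whenever $z$ has at most $s$ nonzero entries. We pass to longer vectors by averaging over subsets, in the spirit of [10, 11].

**Lemma 3.** Let $z$ be supported on a set $J$ of size $n$, and let $1\le p\le n$. Let $Z$ equal $(n/p)z$ on a uniformly random $p$-subset of $J$ and zero elsewhere. Then

$$\mathbb EZ=z,\qquad \mathbb E\|Z\|^2=\frac np\|z\|^2,\qquad z^*Hz\le\mathbb E[Z^*HZ].$$

*Proof.* The two identities and the case $p=n$ are immediate. For $p<n$, a comparison of entries gives

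$$\mathbb E[ZZ^*]-zz^*=\frac{n-p}{p(n-1)}\sum_{i,j\in J,\ i<j}(z_ie_i-z_je_j)(z_ie_i-z_je_j)^*,$$

where the $e_i$ are the coordinate vectors. The form $H$ is nonnegative on each $z_ie_i-z_je_j$ because $s\ge2$. ∎

For $2\le s\le K+L$, define

$$\ell=\min\{L,\max\{s/4,\,s-K\}\},\qquad b=\sqrt{s\ell}-\ell,\qquad\theta_s=\frac b{K-b}.$$

Since $0<b<(s-\ell)/2\le K/2$, we have $0<\theta_s<1$. Explicitly,

$$\theta_s=\begin{cases}\dfrac{\sqrt{sL}-L}{K+L-\sqrt{sL}},& s\ge4L,\\[2mm] \dfrac{s}{4K-s},& s\le\min\{4L,\,4K/3\},\\[2mm] \sqrt{1-K/s},& s\ge4K/3.\end{cases}\tag{2}$$

In particular $\theta_{K+L}=\theta$. The following estimate is proved in Appendix A.

**Lemma 4.** Suppose that $\delta_s<\theta_s$ for some $2\le s\le K+L$.

(a) If $T$ and $W$ are any disjoint sets of sizes $K$ and $L$, and $z\ne0$ is supported on $T$, then

$$\sqrt{K/L}\,\|z\|\,\|\Phi_W^*\Phi z\|<\|\Phi z\|^2.$$

(b) The kernel of $\Phi$ contains no nonzero vector with at most $2K$ nonzero entries.

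## 3 Main results

### 3.1 Exact signal recovery in the noiseless case

#### 3.1.1 *The MMP and the DMMP*

Call a prefix of a ranking *good* if it contains $t$ correct and $w$ wrong indices with $Kw<Lt$. Such a prefix has $t\ge1$ and $w<L$. Earlier analyses look for one correct index among the first $L$. A good prefix gives more, because it charges the wrong indices to the correct ones at a rate below $L/K$. The next two lemmas hold for arbitrary $y$.

**Lemma 5.** Let $S\subsetneq T$, $m=|T\setminus S|$ and $c=\Phi^*r_S$. Let $W$ consist of the $L$ highest ranked wrong indices. If the ranking of $S$ has no good prefix, then

$$\|c_W\|^2\ge\max\{L/K,\,1/m\}\,\|c_T\|^2.$$

*Proof.* For $\tau>0$, the set $\{j:c_j^2>\tau\}$ is a prefix. Let it contain $t(\tau)$ correct and $w(\tau)$ wrong indices. Then

$$\|c_T\|^2=\int_0^\infty t(\tau)\,d\tau,\qquad\|c_W\|^2=\int_0^\infty\min\{w(\tau),L\}\,d\tau.$$

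The prefix is not good and $t(\tau)\le K$, so $\min\{w(\tau),L\}\ge Lt(\tau)/K$. If $t(\tau)\ge1$, this minimum is a positive integer, so it is also at least $t(\tau)/m$. Integration gives the claim. ∎

**Lemma 6.** If the ranking of every $S\subsetneq T$ has a good prefix, then $T$ is a final candidate of both the MMP and the DMMP.

*Proof.* Each such ranking has a correct index among its first $L$ entries. Induction on $|S|$ gives the claim for the MMP.

For the DMMP, ignore the restriction $j\le L-p$ for the moment, and follow the path that always takes the first correct entry of $Q$. Divide it into stages, one for each ranking that it reads.

The shortest good prefix of a ranking ends in a correct index, since deleting a final wrong index leaves a prefix good. After each selection, Algorithm 1 tests whether the prefix read so far is good. Each stage therefore ends exactly at the shortest good prefix, and the path reaches $T$.

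Let $t_i$ and $w_i$ be the numbers of entries taken and skipped in stage $i$. Then

$$K\sum_iw_i<L\sum_it_i=LK.$$

The path skips at most $L-1$ entries in total, so Algorithm 1 does generate it. ∎

**Theorem 1.** Let $y=\Phi x$, where $x$ is $K$-sparse. If $\delta_s<\theta_s$ for some $2\le s\le K+L$, and in particular if (1) holds, then both the MMP and the DMMP recover $x$. The DMMP holds at most $\binom{K+L-1}{L-1}$ paths in any iteration.

*Proof.* Let $S\subsetneq T$, and take $c$ and $W$ as in Lemma 5. We have $r_S=\Phi z$, where $z$ is supported on $T$ and agrees with $x$ on $T\setminus S$. Hence $z\ne0$, and

$$\|\Phi z\|^2=\langle z,c\rangle\le\|z\|\|c_T\|.$$

Lemma 4(a) now gives $\|c_W\|^2<(L/K)\|c_T\|^2$. By Lemmas 5 and 6, $T$ is a final candidate of both algorithms. Their outputs therefore have zero residual and at most $K$ nonzero entries, so they equal $x$ by Lemma 4(b).

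A DMMP path of length $k$ is determined by its $k$ values of $j-1$. These are nonnegative integers with sum at most $L-1$, so there are $\binom{k+L-1}{L-1}$ paths. ∎

The paths saved can be spent on a larger branching factor.

**Corollary 1.** Let $2\le L\le K/3$, $L'=\lceil(K+L)/4\rceil$ and $N\ge K+L'$. The DMMP with parameter $L'$ holds at most $L^K$ paths. It recovers every $K$-sparse $x$ from $y=\Phi x$ if

$$\delta_{K+L}<\frac{K+L}{3K-L}.$$

*Proof.* Apply Theorem 1 with $L'$ in place of $L$ and with $s=K+L\le K+L'$. The second case of (2) applies and gives the stated bound.

The number of paths is at most $\binom{K+m}{m}$, where $m=L'-1<K/3$. For $L\ge3$, this is at most $2^{4K/3}<3^K$. For $L=2$ we have $m\le(K+1)/4$, and the binomial expansion of $(1+1/4)^{K+m}$ gives

$$\binom{K+m}{m}\le(5/4)^K5^m<1.5\cdot1.87^K<2^K\qquad(K\ge7).$$

In the remaining case $K=6$ there are $7$ paths. ∎

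The bounds (2) are attained by rank-one perturbations of a multiple of the identity. Matrices of this kind are also extremal for $l_1$ minimization [10].

**Theorem 2.** Let $L\le K$ and $2\le s\le K+L$. There are a matrix $\Phi$ with $\delta_s=\theta_s$ and a $K$-sparse $x$ that neither the MMP nor the DMMP recovers from $y=\Phi x$.

*Proof.* Let $W=\{1,\dots,L\}$, $T=\{L+1,\dots,L+K\}$ and $\omega=\sqrt{s/\ell}-1$, so that $b=\ell\omega$. Let $u$ equal $1$ on $T$ and $-\omega$ on $W$, and put

$$G=(1+\theta_s)\Big(I-\frac{uu^*}{K(1+\omega)}\Big).$$

If $\ell=L$, then $L\omega=b\le K$. Otherwise $\ell\ge s/4$, so $\omega\le1$ and again $L\omega\le K$. Hence $\|u\|^2=K+L\omega^2\le K(1+\omega)$. Thus $G$ is positive semidefinite, and we take $\Phi=G^{1/2}$.

If $\omega>1$ then $\ell=L$, and if $\omega<1$ then $\ell=s-K$. In both cases, and also if $\omega=1$, the largest sum of $s$ squared entries of $u$ is

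$$s-\ell+\ell\omega^2=2b(1+\omega).$$

The extreme eigenvalues over all principal submatrices of order $s$ are therefore $1+\theta_s$ and $(1+\theta_s)(1-2b/K)=1-\theta_s$. So $\delta_s=\theta_s$.

Let $x$ be the indicator vector of $T$. Every entry of $Gx$ equals $(1+\theta_s)\omega/(1+\omega)$. The first $L$ entries of the initial ranking are thus wrong, and every path contains a wrong index. ∎

**Remark 2.** Multiplying the wrong columns by a factor slightly above $1$ removes the tie, so the threshold does not depend on the tie rule. The matrices in our examples are square. Adjoining a wide diagonal block with a smaller RIC gives examples with $M<N$.

**Remark 3.** Theorem 1 covers matrices that (1) does not, even for the unmodified MMP. For $L=K/4$ and $s=K$ it requires $\delta_K<1/3$. With $G$ as above, the Gram matrix $I+0.9(G-I)$ has $\delta_K=0.3$, while $\delta_{K+L}=0.45>\sqrt{1/5}=\theta$.

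We next bound the number of candidates from below. Consider a search that extends paths by one index in each of $K$ iterations and returns an estimate supported on a final candidate. Call it *ranking-based* if it has the following two properties.

(i) The children of a path are a deterministic function of the path and of the rankings of its initial segments, including the path itself.

(ii) Each added index is among the first $L$ not yet selected indices in one of those rankings.

The PMMP and the DMMP are ranking-based. So is the MMP if merging is omitted, which does not change its set of candidates.

**Theorem 3.** Let $K>L$ and $n=\lceil K/L\rceil-1$. Suppose that a ranking-based search recovers every $K$-sparse $x$ from $\Phi x$ for every $N\times N$ matrix satisfying (1). For $\Phi=I$ and $x$ the indicator vector of $\{1,\dots,K\}$, it then holds at least

$$\binom{n+L-1}{L-1}\ge\frac{(K/L)^{L-1}}{(L-1)!}$$

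distinct candidates in iteration $n$.

*Proof.* Let $J=\{1,\dots,n+L-1\}$, $R=\{n+L,\dots,K+L-1\}$ and $m=|R|=K-n$. Fix any $W\subset J$ of size $L-1$, and put $\gamma=\sqrt{(L-1)/(m+L-1)}$. Since $Ln<K$, we have $\gamma<\theta$.

On $R\cup W$ we use the matrix of Chen and Ge [18]:

$$\phi_i=\sqrt{1-\gamma^2}\,e_i\quad(i\in R),\qquad\phi_j=e_j+\frac{\sqrt{1-\gamma^2}}m\sum_{i\in R}e_i\quad(j\in W).$$

For all other indices let $\phi_i=e_i$. On the span of the normalized indicator vectors of $R$ and $W$, the Gram matrix acts as

$$\begin{pmatrix}1-\gamma^2&\gamma\sqrt{1-\gamma^2}\\ \gamma\sqrt{1-\gamma^2}&1+\gamma^2\end{pmatrix},$$

with eigenvalues $1\pm\gamma$. Its other eigenvalues are $1-\gamma^2$ or $1$. Hence (1) holds.

Let the signal equal $1$ on $J\setminus W$, $1/(1-\gamma^2)$ on $R$, and zero elsewhere. For $S\subset J\setminus W$, every unselected index in $J\cup R$ has correlation $1$, and all later indices have correlation $0$. The ranking of $S$ is therefore the natural order.

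By assumption, the search generates a path of $K$ correct indices. By (ii) and induction on $k\le n$, its $k$-th index is at most $k+L-1$ and so lies in $J\setminus W$. Its first $n$ indices thus form the set $J\setminus W$, and every ranking up to that point is the natural order.

For the input in the statement of the theorem, every ranking is also the natural order. By (i), the same path of length $n$ is generated for that input. This holds for all $\binom{n+L-1}{L-1}$ choices of $W$. The last inequality follows from $n+1\ge K/L$. ∎

For fixed $L$, Theorems 1 and 3 show that $\Theta(K^{L-1})$ candidates are necessary and sufficient for a ranking-based search to attain (1).

#### 3.1.2 *The PMMP*

When the ranking is recomputed at every iteration, different wrong indices may lead at different times. We show that, for fixed $L$, their total number along the correct path stays bounded as $K$ grows. Put

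$$f_n=4^{-n}\binom{2n}{n},\qquad\Lambda_D=\sum_{n=0}^{D-1}f_n^2.$$

Since $f_n^2\sim1/(\pi n)$, we have $\Lambda_D\sim\pi^{-1}\ln D$. Squaring the series $\sum_nf_nt^n=(1-t)^{-1/2}$ gives

$$\sum_{i=n}^mf_{i-n}f_{m-i}=1\qquad(n\le m).\tag{3}$$

This factorization, and the Hilbert matrix used in Theorem 5, are classical tools for triangular truncation and for inequalities of Rademacher–Menshov type [14, 15].

**Theorem 4.** Let $y=\Phi x$, where $x$ is $K$-sparse, and suppose that $\delta=\delta_{K+L}$ satisfies (1). If $L\le D<K+L$ and

$$D>\frac{K^2\delta^2}{(K+L-D)(1-\delta)^2}\,\Lambda_D^2,\tag{4}$$

then the PMMP with budget $D$ recovers $x$. It holds at most $\binom{K+D-1}{D-1}$ paths in any iteration.

In particular, let $D(L)$ be the least positive integer $D$ with $D>L\Lambda_D^2$. There is $K_0(L)$ such that, for $K\ge K_0(L)$, the PMMP with budget $D(L)$ recovers $x$ under (1) alone.

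*Proof.* The retained children of a path have different values of $|B'|$. Indeed, if $\pi_j\notin B$, then $\pi_j$ is absent from the set $B'$ of child $j$ and present in those of all later children. A path is thus determined by a nondecreasing sequence in $\{0,\dots,D-1\}$, which gives the count.

Let $\emptyset=S_0\subset\dots\subset S_K=T$ be obtained by always adding the highest ranked correct index, and write $r_k=r_{S_k}$. By the proof of Theorem 1, this is an MMP path. It passes over wrong indices only. By Lemma 4(b), it suffices to show that it passes over fewer than $D$ distinct ones.

Suppose instead that distinct wrong indices $j_1,\dots,j_D$ are passed over in the rankings of $S_{k_1},\dots,S_{k_D}$, where $0\le k_1\le\dots\le k_D<K$. For suitable signs $\sigma_n$,

$$\sigma_n\langle\phi_{j_n},r_{k_n}\rangle\ge\beta_n:=\|\Phi_T^*r_{k_n}\|_\infty>0.\tag{5}$$

Put $k_{D+1}=K$ and $d_m=r_{k_m}-r_{k_{m+1}}$. The vectors $d_m$ are mutually orthogonal and lie in the range of $\Phi_T$. Since $r_K=0$, we have $r_{k_n}=\sum_{m\ge n}d_m$.

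Let $n\le n'$ and $S=S_{k_{n'+1}}$. The vector $\Phi_S^*r_{k_n}$ has at most $k_{n'+1}-k_n$ nonzero entries, each at most $\beta_n$ in magnitude. Hence

$$\sum_{m=n}^{n'}\|d_m\|^2=\|P_Sr_{k_n}\|^2\le\frac{\|\Phi_S^*r_{k_n}\|^2}{1-\delta}\le\frac{(k_{n'+1}-k_n)\beta_n^2}{1-\delta}.\tag{6}$$

The $\beta_n$ need not decrease, so we introduce $\mu_m=\min_{n\le m}\beta_n$. Split $\{1,\dots,D\}$ into maximal intervals on which $\mu$ is constant. At the first index $n$ of each interval, $\mu_n=\beta_n$. Applying (6) to each interval and summing gives

$$\sum_{m=1}^D\frac{\|d_m\|^2}{\mu_m^2}\le\frac K{1-\delta}.\tag{7}$$

For $1\le i\le D$, define

$$u_i=\sum_{n\le i}f_{i-n}\frac{\sigma_n\mu_i}{\beta_n}e_{j_n},\qquad h_i=\frac1{\mu_i}\sum_{m\ge i}f_{m-i}d_m.$$

By (3) and (5),

$$\sum_{i=1}^D\langle\Phi u_i,h_i\rangle=\sum_{n\le m}\frac{\sigma_n}{\beta_n}\langle\phi_{j_n},d_m\rangle\ge D.\tag{8}$$

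We have $\mu_m\le\mu_i\le\beta_n$ for $n\le i\le m$. Together with orthogonality and (7), this yields

$$\sum_i\|u_i\|^2\le D\Lambda_D,\qquad\sum_i\|h_i\|^2\le\frac{K\Lambda_D}{1-\delta}.\tag{9}$$

Write $h_i=\Phi z_i$ with $z_i$ supported on $T$, so that $\|z_i\|\le\|h_i\|/\sqrt{1-\delta}$. Sample $z_i$ as in Lemma 3 with $p=K+L-D$, which lies between $1$ and $K$. Applying Lemma 1 to each sample and averaging gives

$$|\langle\Phi u_i,h_i\rangle|\le\delta\sqrt{\frac K{(K+L-D)(1-\delta)}}\,\|u_i\|\|h_i\|.$$

By (8), (9) and the Cauchy–Schwarz inequality,

$$D\le\frac{K\delta\Lambda_D}{1-\delta}\sqrt{\frac D{K+L-D}},$$

which contradicts (4).

Finally, $D(L)>L$, and the right side of (4) increases with $\delta$. At $\delta=\theta$ it tends to $L\Lambda_D^2$ as $K\to\infty$. This proves the last assertion. ∎

**Remark 4.** One finds $D(2)=5$, with $2\Lambda_5^2=4.886\ldots$. So for large $K$, $O(K^4)$ of the $2^K$ paths of the binary MMP tree suffice. The asymptotics of $\Lambda_D$ give $D(L)\sim\pi^{-2}L\ln^2L$. The next theorem shows that this rule needs both the logarithms and the constant $\pi^{-2}$.

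**Theorem 5.** Let $1\le D<L(\pi^{-2}\ln^2L-1)$. For all sufficiently large $K$, there are a matrix $\Phi$ satisfying (1) and a $K$-sparse $x$ that the PMMP with budget $D$ does not recover from $y=\Phi x$.

*Proof.* Put $m=\lfloor K/(D+L)\rfloor$ and $\gamma=\sqrt{L/(K+2L)}<\theta$. Divide the first $(D+L)m$ indices of $T=\{1,\dots,K\}$ into consecutive blocks of length $m$. Let the correct columns be orthonormal, and let $\phi_{K+1},\dots,\phi_N$ be orthonormal, where $N=K+D+L$. For $1\le j\le D$ and $i$ in block $n$, prescribe

$$\langle\phi_{K+j},\phi_i\rangle=\frac{\gamma}{\pi\sqrt m\,(n-j+1/2)}.$$

All other inner products between the two families are zero.

The numbers $1/(\pi(k+1/2))$, $k\in\mathbb Z$, are the Fourier coefficients of the unimodular function $\mathrm ie^{-\mathrm it/2}$ on $(0,2\pi)$. Every section of their Toeplitz matrix therefore has norm at most $1$. So the prescribed Gram matrix is within $\gamma$ of the identity in operator norm. Hence $\Phi$ exists and satisfies (1).

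Let $x$ be the indicator vector of $T$. A successful path never passes over a correct index, because it could not select that index later. Along such a path all unselected correct indices have correlation $1$, so it must take $1,\dots,K$ in this order. Just before block $j\le D$, the index $K+j$ has correlation

$$\frac{\gamma\sqrt m}\pi\sum_{n=j}^{D+L}\frac1{n-j+1/2}\ge\frac{\gamma\sqrt m}\pi\ln L.$$

As $K\to\infty$, the right side tends to $\pi^{-1}\sqrt{L/(D+L)}\,\ln L>1$. For large $K$ the path would thus pass over $D$ distinct indices, and it is pruned. ∎

### 3.2 Exact support recovery from noisy measurements

Let $x_{\min}=\min_{i\in T}|x_i|$. The small tree of the DMMP also tolerates noise on the whole range (1).

**Theorem 6.** Let $y=\Phi x+v$, where $x$ is $K$-sparse and $\|v\|\le\varepsilon$. Suppose that $\delta=\delta_{K+L}$ satisfies (1), and put $\eta=\delta/\theta$. If

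$$x_{\min}>\frac{\sqrt{2(1+\delta)}}{1-\eta}\,\varepsilon,\tag{10}$$

then both the MMP and the DMMP return the support $T$.

*Proof.* As in [7, 8], we show first that $T$ is a final candidate and then that it has the least residual.

Take $S,m,c,W$ as in Lemma 5, and put $R=T\setminus S$ and $A=P_S^\perp\Phi_{R\cup W}$. Then $c_{R\cup W}=A^*Ax_{R\cup W}+A^*v$. By Lemma 2,

$$\big(\|c_W\|^2+\|c_R-x_R\|^2\big)^{1/2}\le\delta\|x_R\|+\sqrt{1+\delta}\,\varepsilon.$$

Suppose that the ranking of $S$ has no good prefix, and let $\nu=\min\{K/L,m\}$. Lemma 5 and the Cauchy–Schwarz inequality give

$$\begin{aligned}\|x_R\|&\le\sqrt\nu\,\|c_W\|+\|c_R-x_R\|\\&\le\sqrt{1+\nu}\,\big(\delta\|x_R\|+\sqrt{1+\delta}\,\varepsilon\big)\le\eta\|x_R\|+\sqrt{2m(1+\delta)}\,\varepsilon.\end{aligned}$$

Since $\|x_R\|\ge\sqrt m\,x_{\min}$, this contradicts (10). By Lemma 6, $T$ is a final candidate of both algorithms.

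Next, every $z$ with at most $2K$ nonzero entries satisfies

$$\|\Phi z\|^2\ge(1-\eta)\|z\|^2.\tag{11}$$

If $z$ has at most $K+L$ nonzero entries, this follows from $\delta\le\eta$. Otherwise Lemma 3 with $p=s=K+L$ gives $z^*Hz\le2Kg\|z\|^2/(K+L)$, that is, $\|\Phi z\|^2\ge(1-(3-4\theta^2)\delta)\|z\|^2$. Then (11) follows from $\theta(3-4\theta^2)\le1$.

Let $\Gamma\ne T$ have size $K$, and put $\Psi=P_{T\cap\Gamma}^\perp\Phi$. Let $V$ and $V'$ be the ranges of $\Psi_{T\setminus\Gamma}$ and $\Psi_{\Gamma\setminus T}$. By Lemma 2, $\|\Psi x\|\ge\sqrt{1-\delta}\,x_{\min}$. Put $a=\Psi x/\|\Psi x\|\in V$, and let $a'$ be any unit vector in $V'$.

Write $a=\Psi z$ and $a'=\Psi z'$, with $z$ supported on $T\setminus\Gamma$ and $z'$ on $\Gamma\setminus T$. Both $\|z\|^2$ and $\|z'\|^2$ are at least $1/(1+\delta)$. Moreover, $a-a'=\Phi(z-z'+z'')$ for some $z''$ supported on $T\cap\Gamma$. Thus (11) gives $\|a-a'\|^2\ge2(1-\eta)/(1+\delta)$, and

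$$\frac{\langle y,a-a'\rangle}{\|a-a'\|}\ge\frac12\|\Psi x\|\|a-a'\|-\varepsilon\ge\sqrt{\frac{(1-\delta)(1-\eta)}{2(1+\delta)}}\,x_{\min}-\varepsilon>0,$$

by (10) and $\delta\le\eta$. Choosing $a'$ to maximize $\langle y,a'\rangle$ shows that the projection of $y$ onto $V$ is strictly longer than its projection onto $V'$. The ranges of $\Phi_T$ and $\Phi_\Gamma$ are the orthogonal sums of the range of $\Phi_{T\cap\Gamma}$ with $V$ and $V'$, respectively. Hence $\|r_T\|<\|r_\Gamma\|$. ∎

**Remark 5.** Unlike Theorem 4 of [8], condition (10) does not involve $\delta_{2K}$. As $\delta\to0$ its constant tends to $\sqrt2$, while the constant in [8] is at least $2$. No decoder can improve on $\sqrt2$ for $\Phi=I$, since moving a smallest entry of $x$ outside $T$ changes $\Phi x$ by only $\sqrt2\,x_{\min}$. We do not claim that (10) is optimal, or weaker than all earlier conditions, for every $\delta>0$.

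**Remark 6.** If $v\sim N(0,\sigma^2I_M)$, then $\|v\|\le\sigma\sqrt{M+2\sqrt{M\log M}}$ with probability at least $1-1/M$ [19]. With this value of $\varepsilon$, conditions (1) and (10) give support recovery with at least that probability.

## 4 Conclusion

For fixed $L$, the sharp RIP guarantee of the MMP does not require an exponential tree. For large $K$ and noiseless data, a pruned subtree of polynomial size suffices. With deferred ranking, $\Theta(K^{L-1})$ paths suffice, and no ranking-based search can attain the same guarantee with a smaller order. We have also determined the exact RIC threshold of the MMP for every order $2\le s\le K+L$ when $2\le L\le K$.

Two questions are left open here. One is the best exponent for ranking-based rules that only prune the original tree, which lies between $L-1$ and $D(L)-1$. The other is the behavior of the reduced trees under $l_\infty$ bounded noise.

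## Appendix A

We prove Lemma 4. Its hypothesis $\delta_s<b/(K-b)$ is equivalent to

$$gK<2b.\tag{A1}$$

Every principal submatrix of $H-(g/2)I$ of order at most $s$ has norm at most $g/2$. Hence, if $a$ and $a'$ are supported on a common set of size at most $s$, then

$$a^*Ha'\le\frac g2\big(\langle a,a'\rangle+\|a\|\|a'\|\big).\tag{A2}$$

*Part (a).* Assume $\|z\|=1$. Choose $u$ supported on $W$ such that $\|u\|^2=K/L$ and $\langle\Phi u,\Phi z\rangle=-\sqrt{K/L}\,\|\Phi_W^*\Phi z\|$. Put

$$X=z^*Hz=1-\frac{\|\Phi z\|^2}{1+\delta_s},\qquad Y=z^*Hu=\frac{\sqrt{K/L}\,\|\Phi_W^*\Phi z\|}{1+\delta_s}.$$

We must show that $X+Y<1$.

Let $p+q=s$, with integers $1\le p\le K$ and $1\le q\le L$. As in Lemma 3, sample $Z$ from $z$ using $p$ indices of $T$, and independently sample $U$ from $u$ using $q$ indices of $W$. Then $\mathbb E\|Z\|^2=K/p$, $\mathbb E\|U\|^2=K/q$ and $\langle Z,U\rangle=0$. For $t>0$, Lemma 3, (A2) and the Cauchy–Schwarz inequality give

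$$X+tY\le\mathbb E[Z^*H(Z+tU)]\le\frac{gK}{2p}\Big(1+\sqrt{1+t^2p/q}\Big).\tag{A3}$$

If $\ell$ is an integer, take $q=\ell$ and $t=1$. The right side of (A3) becomes

$$\frac{gK(1+\sqrt{s/\ell})}{2(s-\ell)}=\frac{gK}{2b},$$

which is less than $1$ by (A1).

Otherwise $\ell=b=s/4$. Both $q=\lfloor\ell\rfloor$ and $q=\lceil\ell\rceil$ then satisfy $s-K\le q\le L$ and $0\le q\le s/2$. For each of them we claim that

$$(s-2q)X+2qY\le gK.\tag{A4}$$

- If $0<q<s/2$, take $t=2q/(s-2q)$ in (A3). The square root equals $s/(s-2q)$, and (A4) follows.
- If $q=s/2$, divide (A3) by $t$ and let $t\to\infty$.
- If $q=0$, then $s\le K$, and Lemma 3 with $p=s$ gives $X\le gK/s$.

The left side of (A4) is affine in $q$, so (A4) also holds at $q=s/4$. By (A1), $(s/2)(X+Y)\le gK<s/2$. This proves (a).

*Part (b).* If $s\ge2K$, the claim follows from $\delta_{2K}\le\delta_s<1$. If $s<2K$, replacing $L$ by $\min\{K,L\}$ changes neither $\ell$ nor $\theta_s$, so we may assume $L\le K$.

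Suppose that $\Phi h=0$, where $h\ne0$ has at most $2K$ nonzero entries. Let $T$ index its $K$ largest entries in magnitude. Write $h=z+u$, with $z$ supported on $T$ and $u$ outside $T$. Then $z\ne0$, $\|u\|\le\|z\|$, and $u$ has at most $K$ nonzero entries.

Put $c=\Phi^*\Phi z$, and let $W$ index the $L$ largest entries of $|c|$ outside $T$. Since $L\le K$, any set of at most $K$ entries of $c$ outside $T$ has norm at most $\sqrt{K/L}\,\|c_W\|$. Therefore

$$\|\Phi z\|^2=-\langle u,c\rangle\le\sqrt{K/L}\,\|z\|\|c_W\|,$$

which contradicts (a). ∎
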